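# Predicting Evolutionary Dynamics over Polynomial Horizons: A Trichotomy for Analytic and Rectified Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

The replicator and logit dynamics of an extensive-form game have equations of polynomial size. Gatti and Restelli asked whether every dynamic can be made efficient, and they pointed to the Smith and Brown–von Neumann–Nash (BNN) dynamics as likely exceptions. We study the question without fixing a representation: given a two-player game, can any algorithm follow the dynamic for polynomial time and to polynomially many bits? We consider continuous-time dynamics with bounded rates that depend on a plan's payoff and on the distribution of payoffs. When the rates are analytic, prediction on the normal form takes polynomial time if the growth rate of a plan is affine in its payoff, and is equivalent to #P otherwise. When the rates are rectified, as in Smith and BNN, prediction is PSPACE-complete, already at time 1 in explicit zero-sum matrix games. For Smith and BNN in general-sum bimatrix games, it is PSPACE-complete to tell which of two strict equilibria is reached, even when 90% of the population adopts it within polynomial time.

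## Introduction

An evolutionary dynamic predicts how adaptive players behave before they reach an equilibrium, and which equilibrium they reach (Sandholm 2010). To use the prediction, one must compute it. In extensive-form games the apparent obstacle is the exponential number of plans (Cressman 2003).

The sequence form (von Stengel 1996) removes this obstacle for the replicator dynamic (Gatti, Panozzo, and Restelli 2013; Lanctot 2014), the logit dynamic (Gatti and Restelli 2016), and multiplicative weights (Farina et al. 2022). Gatti and Restelli (2016, Questions 9 and 19) asked whether all normal-form and all agent-form dynamics have efficient sequence-form equivalents. They expected a negative answer for the normal form, because of the absolute values in the dynamics of Smith (1984) and of Brown and von Neumann (1950). They leaned toward a positive answer for the agent form. Their questions concern equations, but the purpose of the equations is to obtain trajectories. A dynamic might be predictable without a sequence-form equation, and a short equation might be intractable to follow. We therefore study the trajectories themselves.

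Several hardness results are known for long-run behavior. The replicator dynamic is Turing complete (Andrade, Frongillo, and Piliouras 2023) and can have noncomputable basin probabilities (Hirota 2026). Equilibrium selection by path following is PSPACE-complete (Goldberg, Papadimitriou, and Savani 2013). These results use unbounded time or exponentially long paths. Along trajectories of polynomial length, polynomial differential equations capture exactly polynomial time (Bournez, Graça, and Pouly 2017). Hardness over short horizons is known when the law of motion may encode a computation, as in quadratic systems on exponentially many types (Arora, Rabani, and Vazirani 1994). The closest result to ours is that of Kawamura (2010), who constructs a polynomial-time computable Lipschitz equation with a PSPACE-complete solution. To our knowledge, no such result was known for a standard dynamic on an explicit game.

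**Original contributions** We classify two families of dynamics, *analytic* and *rectified*, which are defined in the next section. The dynamic is fixed, the game has two players, and the horizon and the number of output bits are polynomial.

| Dynamic | Examples | Matrix games and agent form | Normal form of a game tree |
|---|---|---|---|
| analytic, affine growth rate | replicator, logit, replicator with mutation | polynomial time | polynomial time |
| analytic, any other growth rate | Fermi imitation | polynomial time | #P-equivalent |
| rectified | Smith, BNN | PSPACE-complete | PSPACE-complete |

The absolute value is thus an obstacle even when there is nothing to compress. For Smith and BNN the hardness persists at constant accuracy, in the form of equilibrium selection (Theorem 8). The hard games have payoffs with polynomially many bits.

We borrow two ideas. From Kawamura (2010) we take the evaluation of a quantified formula by registers that are repeatedly filled and emptied at decreasing scales. His right-hand side reads its exponentially long schedule from the binary digits of time, whereas our game must generate the schedule with polynomially many actions. From Gatti and Restelli (2016) we take the recursion that sums products over plans.

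## Game theoretical preliminaries

**Extensive-form games** Games have two players, perfect recall, rational chance probabilities, and rational payoffs in $[-1,1]$. We omit the player index when possible. A player has a set $Q$ of sequences and a set $P$ of reduced plans, with $N=|P|$. We identify a plan with the set of sequences that it plays, including the empty one. A mixed strategy $\pi$ has realization probabilities $x(q)=\sum_{p\ni q}\pi(p)$. The payoff of a plan is
$$u(p)=\sum_{q\in p}g(q),$$
where $g$ is the sequence-form payoff matrix applied to the opponent's realization probabilities.

**Evolutionary dynamics** The distributions of payoffs in the population and among the plans are
$$\mu=\sum_p\pi(p)\,\delta_{u(p)},\qquad \nu=\frac1N\sum_p\delta_{u(p)}.$$
Both players follow
$$\dot\pi(p)=\frac1N\,a(u(p);\mu,\nu)+\pi(p)\,f(u(p);\mu,\nu).\tag{1}$$
We call $a$ the *inflow* and $f$ the *growth rate*. The factor $1/N$ corresponds to drawing a candidate plan uniformly, and it keeps the revision rate bounded. In a symmetric matrix game, Smith and BNN with this factor are the usual dynamics slowed down by the number of actions.

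**Definition 1.** *An* expression *is built from variables ranging over $[-1,1]$ by finitely many operations of two kinds:*

- *integrating a variable against $\mu$ or $\nu$;*
- *applying an* elementary function, *that is, a Lipschitz function on a rational box containing all possible values of its arguments, computable to $b$ bits in time polynomial in $b$.*

*A* dynamic *is a pair $(a,f)$ of expressions in one free variable $v$ such that $a\ge0$ and $\int a\,d\nu+\int f\,d\mu=0$ for all probability measures $\mu,\nu$ on $[-1,1]$.*

The last two conditions keep the solution of (1) in the simplex. By induction, expressions are bounded and Lipschitz in their variables and in $(\mu,\nu)$, for the Wasserstein distance $W_1$. Hence the right side of (1) is bounded and Lipschitz in the $\ell^1$ norm $\|\cdot\|$, with constants independent of the game. In particular, in a symmetric game with a symmetric initial state, the two players' strategies coincide at all times.

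**Definition 2.** *A dynamic is:*

- analytic *if each of its elementary functions has a polynomial-time computable holomorphic extension to a complex neighborhood of its box;*
- affine *if $f(\cdot\,;\mu,\nu)$ is affine for all $\mu,\nu$;*
- rectified *if there are a rational $c>0$ and a constant $C$ such that*
$$|a(v;\mu,\nu)-c[v]_+|\le C\varepsilon^2,\qquad |f(v;\mu,\nu)|\le C\varepsilon$$
*whenever $|v|\le\varepsilon$, both measures are supported in $[-\varepsilon,\varepsilon]$, and $\mu(\{0\})\ge1-\varepsilon$. Here $[v]_+=\max(v,0)$.*

**Example 3.** Write $\bar u=\int w\,d\mu(w)$, and fix a rational $\eta>0$ and an elementary function $\varphi\ge0$.

| Dynamic | $a$ | $f$ |
|---|---|---|
| replicator | $0$ | $v-\bar u$ |
| replicator with mutation | $\eta$ | $v-\bar u-\eta$ |
| logit | $e^{v/\eta}/\int e^{w/\eta}d\nu(w)$ | $-1$ |
| Fermi imitation | $0$ | $\int\tanh\frac{v-w}{2\eta}\,d\mu(w)$ |
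| pairwise comparison | $\int\varphi(v-w)\,d\mu(w)$ | $-\int\varphi(w-v)\,d\nu(w)$ |
| excess payoff | $\varphi(v-\bar u)$ | $-\int\varphi(w-\bar u)\,d\nu(w)$ |

The first three are analytic and affine. Fermi imitation is analytic and not affine. With $\varphi(z)=[z]_+$, the last two are Smith and BNN, respectively. They are rectified whenever $\varphi(z)=c[z]_++O(z^2)$ near zero, and they remain so when a multiple of the replicator dynamic is added.

**Agent form** Every information set is a separate population following (1), with its actions in place of plans. The payoff of an action is the owner's expected payoff when that action is used and all other agents keep their strategies. In a matrix game the agent form and the normal form coincide.

**Prediction** The following problem refers to the normal form unless stated otherwise.

**Definition 4.** *Fix a dynamic. An instance of* PREDICTION *consists of a game, a rational behavioral profile, a sequence $q$, a rational time $t\ge0$, and an integer $b$. The initial state is the product mixed strategy induced by the profile. The task is to output $x(q,t)$ within $2^{-b}$. The size of the instance is its bit length plus $\lceil t\rceil+b$.*

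Hardness refers to polynomial-time Turing reductions. A problem is *#P-equivalent* if it is #P-hard and can be solved in polynomial time with a #P oracle.

## Rectified dynamics

### Rectifier networks

Near a pure state at which all payoffs are small, a rectified dynamic integrates the positive parts of the payoffs. We first study the idealized system
$$\dot Y_k=\Big[W_{k0}+\sum_{1\le j<k}W_{kj}Y_j\Big]_+,\qquad Y_k(0)=0,\qquad k=1,\dots,K,\tag{2}$$
with rational weights. We call it a *network*, its coordinates *units*, and any rational affine combination of units a *signal*.

Consider formulas $\Phi=\exists\xi_d\forall\xi_{d-1}\cdots\forall\xi_2\exists\xi_1\,\Phi_0$, with $d$ odd and $\Phi_0$ in conjunctive normal form. Deciding their truth is PSPACE-complete (Stockmeyer and Meyer 1973).

**Lemma 5.** *From $\Phi$ one can compute in polynomial time a network and a signal $z$ with values in $[0,2]$, such that $z\equiv0$ if $\Phi$ is false, and $z(t)\ge1$ for all $t\ge1$ if $\Phi$ is true.*

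*Proof.* For a full assignment $w$, let $\mathrm{val}(w)$ be the number of violated clauses. For an assignment $w$ to $\xi_{i+1},\dots,\xi_d$ with $i\ge1$, let $\mathrm{val}(w)$ be the number of values $e$ of $\xi_i$ with $\mathrm{val}(w,e)=0$. Unwinding the definition, $\Phi$ is true exactly when $\mathrm{val}(\emptyset)\ge1$.

*A bump.* Let $\beta$ be the $C^1$ function that vanishes outside $(0,1)$, is symmetric about $\frac12$, equals $1$ on $[\frac13,\frac23]$, and whose derivative interpolates linearly the values $0,\frac92,\frac92,0$ at $0,\frac19,\frac29,\frac13$. Then $\int\beta=\frac23$, and $|\beta'|=\frac92$ wherever $\frac14\le\beta\le\frac34$.

*Clocks.* A signal $\rho$ with $\rho(0)\le0$ is a *clock of speed $V$* if $\{t:0<\rho(t)<6\}$ consists of finitely many intervals, on each of which $\rho$ crosses $(0,6)$ at constant speed $V$. The upward crossings are its *runs*. *Slot $j$* of a run, for $j=0,\dots,5$, is the part where $j<\rho<j+1$.

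Let $H$ be $C^1$, piecewise quadratic with rational data, and zero outside $(0,6)$. Then $H'$ is a linear combination of functions $[\,\cdot-\theta]_+$. After adding one unit per breakpoint,
$$\langle H\rangle(t)=V\int_0^tH'(\rho(\tau))\,d\tau$$
is therefore a signal. It equals $H(\rho)$ during runs, $-H(\rho)$ during downward crossings, and $0$ at all other times.

Start with the clock $\rho_d=6t$, of speed $V_d=6$. Writing $\langle\cdot\rangle_i$ for the operation above applied to $\rho_i$, define
$$\rho_{i-1}=-3+12\Big\langle\sum_{j\in\{0,2,3,5\}}\beta\big(3(\cdot-j)-1\big)\Big\rangle_i\qquad(i=d,\dots,1).$$
This signal lies in $(0,6)$ only during runs of $\rho_i$, and then exactly when one of the four bumps lies in $(\frac14,\frac34)$. So it is a clock of speed $V_{i-1}=162V_i$. It has one run in the middle third of each of the slots $0,2,3,5$ of each run of $\rho_i$, and no other runs.

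Label the only run of $\rho_d$ by $(\emptyset,+)$. Inside a run of $\rho_i$ labeled $(w,\pm)$, label the four runs of $\rho_{i-1}$, in order, by
$$((w,0),+),\quad((w,0),-),\quad((w,1),+),\quad((w,1),-).$$

*Control signals.* Put $\sigma_{i,j}=\langle\beta(\cdot-j)\rangle_i$. For $i\ge1$ define
$$G^+_{i-1}=\sigma_{i,0}+\sigma_{i,3},\qquad G^-_{i-1}=\sigma_{i,2}+\sigma_{i,5},\qquad r_i=\sigma_{i,1}+\sigma_{i,4},$$
$$I_{i,0}=\sigma_{i,0}+\sigma_{i,2},\qquad I_{i,1}=\sigma_{i,3}+\sigma_{i,5}.$$
Also set $G_d^+=1$, $G_d^-=0$, and $r_0=\sigma_{0,1}$. All these signals are at most $1$, and $r_i\le0$ outside the runs of $\rho_i$. During a run of $\rho_i$, the signals $G_i^\pm$ are the 0–1 indicators of the sign in its label. During the same run, for $j>i$, the signal $I_{j,e}$ indicates whether the label sets $\xi_j=e$.

*Registers.* Write each clause $C$ as a set of pairs $(j,e)$, so that it is violated exactly when $\xi_j=e$ for all its pairs. Define signals starting from zero by
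$$\dot z_0=\frac{3V_0}2\sum_C\sum_\pm\pm\Big[r_0+G_0^\pm-1-\sum_{(j,e)\in C}(1-I_{j,e})\Big]_+,$$
$$\dot z_i=\frac{3V_i}2\sum_\pm\pm\big[r_i+G_i^\pm-1-z_{i-1}\big]_+\qquad(i\ge1).$$
Each bracket costs one unit. The network has polynomially many units, with weights of polynomial bit length.

We claim that $z_i$ is constant outside the runs of $\rho_i$, and that it changes monotonically by $\pm\mathrm{val}(w)$ during a run labeled $(w,\pm)$. Every negative run undoes the preceding positive run, so the claim implies $z_i\ge0$.

We argue by induction on $i$. Outside the runs of $\rho_i$, all brackets vanish, because $r_i\le0$, the control signals are at most $1$, and $z_{i-1}\ge0$. During a run, the brackets of the wrong sign vanish as well.

For $i=0$, the remaining bracket of a clause equals $r_0$ if $w$ violates the clause, and $0$ otherwise. One bump has time integral $2/(3V_0)$, so each violated clause changes $z_0$ by $\pm1$.

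For $i\ge1$, the remaining bracket is $[r_i-z_{i-1}]_+$, which vanishes outside slots 1 and 4. By induction, $z_{i-1}$ equals $\mathrm{val}(w,0)$ throughout slot 1 and $\mathrm{val}(w,1)$ throughout slot 4. Each of these slots changes $z_i$ by $\pm1$ if the corresponding integer is zero, and by $0$ otherwise. This proves the claim, and $z=z_d$ has the required properties. □

The nested clocks are a continuous-time relative of the exponentially many oscillations of deep rectifier circuits (Telgarsky 2016). Here the signals can be combined only through integration, and the linear part of the bump prevents their shape from degrading.

### Embedding in a matrix game

Fix a rectified dynamic and take the network of Lemma 5, which has $K\ge3$. Let $n$ be the length of $\Phi$, assumed large. We use a scale $\kappa=2^{-n^\gamma}$. The notation $O^*(\cdot)$ hides a factor $2^{\mathrm{poly}(n)}$ whose polynomial does not depend on $\gamma$. Choosing the integer constant $\gamma$ large makes every term $O^*(\kappa)$ below as small as needed. Set
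$$\varepsilon=\kappa^{2K},\qquad s_0=1,\qquad s_k=\varepsilon\kappa^k\quad(1\le k\le K),\qquad s=\varepsilon\kappa^{K+1}.$$

The symmetric zero-sum game $\Gamma$ has the $N=K+1$ actions $0,\dots,K$. Its payoff matrix has zero diagonal and entries
$$M_{kj}=-M_{jk}=\frac{Ns_k}{c\,s_j}\,W_{kj}\qquad(0\le j<k\le K).\tag{3}$$
Let $x_k$ be the probability of action $k$, and put $X_k=x_k/s_k$.

The symmetric game $\Gamma^+$ has two more actions, $A$ and $B$, and uses (3) with $N=K+3$. Actions $0,\dots,K$ earn zero against $A$ and $B$. Against a strategy $x$, the new actions earn
$$u_A=-u_B=\tfrac12(x_A-x_B)+s\big(z(X)-\tfrac12\big),\tag{4}$$
where $z(X)$ is the signal $z$ with $X_1,\dots,X_K$ substituted for the units. Since (4) is affine in $x$, it defines two rows of a payoff matrix.

The four entries between $A$ and $B$ are $\pm\frac12+O^*(\kappa)$, and all other entries are $O^*(\kappa)$. Thus payoffs lie in $[-1,1]$, and $(A,A)$ and $(B,B)$ are strict equilibria of $\Gamma^+$. In both games, the players start at action $0$.

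**Lemma 6.** *For $t\le2^n$, and in $\Gamma^+$ for as long as $x_A,x_B\le\varepsilon$, we have $X_k=Y_k+O^*(\kappa^2)$ for $1\le k\le K$. Moreover, every action $l\ne0$ satisfies*
$$\dot x_l=\frac cN[u_l]_++O(\varepsilon^2).\tag{5}$$

*Proof.* Induction on $k$ in (2) gives $Y_k=O^*(1)$ on $[0,2^n]$. Consider the maximal initial subinterval on which $|X_k-Y_k|\le1$ for all $k\ge1$. There $\sum_{k=1}^Kx_k=O^*(\kappa\varepsilon)$, so $x_0\ge1-3\varepsilon$. By (3),
$$u_k=\frac{Ns_k}c\Big(\sum_{0\le j<k}W_{kj}X_j-\sum_{k<j\le K}\frac{s_j^2}{s_k^2}W_{jk}X_j\Big).$$
Together with (4), this shows that all payoffs are at most $\varepsilon$ in absolute value, and that $|u_0|\le\varepsilon^2$. Replacing $u_0$ by zero moves $\mu$ and $\nu$ by at most $\varepsilon^2$. Definition 2, applied with $3\varepsilon$, now gives (5).

Divide (5) by $s_k$. Since $\varepsilon^2/s_k\le\kappa^2$ and $X_0=1-O(\varepsilon)$,
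$$\dot X_k=\Big[W_{k0}+\sum_{1\le j<k}W_{kj}X_j\Big]_++O^*(\kappa^2).$$
The errors $e_k=\sup|X_k-Y_k|$ therefore satisfy $e_k\le2^n\sum_{1\le j<k}|W_{kj}|e_j+O^*(\kappa^2)$. As $K$ is polynomial, $e_k=O^*(\kappa^2)<1$ for all $k$. Hence the subinterval is the whole interval. □

**Theorem 7.** *For every dynamic,* PREDICTION *can be solved in polynomial space. For every rectified dynamic it is PSPACE-complete, and hardness holds for symmetric zero-sum matrix games with a pure initial profile and $t=1$.*

*Proof.* By Lemma 6, polynomially many bits of $x_1(1),\dots,x_K(1)$ in $\Gamma$ determine $z(1)$ within $\frac14$. By Lemma 5 this decides $\Phi$.

The upper bound adapts the classical one for Lipschitz equations (Ko 1983) to exponential dimension. Extend the right side of (1) to all real vectors by replacing each strategy $\pi$ with $\pi/\max(1,\|\pi\|)$ and clamping the arguments of the elementary functions to their boxes. The extension is bounded by a constant $L$ and is $L$-Lipschitz.

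The $k$-th Picard iterate on $[0,t]$ has error at most $\sum_{j>k}(Lt)^j/j!$, so $k=O(t+b+1)$ suffices. Replace each integral by a Riemann sum on a common grid of $2^J$ points, and round each coordinate to $J$ bits. This adds an error of at most $(1+Lt)^k\,2^{\mathrm{poly}-J}$, so a polynomial $J$ suffices. One coordinate of an iterate at one grid point can be computed in polynomial space, recomputing coordinates of the previous iterate when they are needed. The recursion has depth $k$. □

### Equilibrium selection

The output of $\Gamma$ is exponentially small. In $\Gamma^+$ it decides the fate of the whole population.

**Theorem 8.** *Consider the Smith or the BNN dynamic in $\Gamma^+$, started at action $0$. It converges to $(A,A)$ if $\Phi$ is true and to $(B,B)$ otherwise. The winning action has probability at least $0.9$ at all times $t\ge T=600N\log_2(1/s)$, and $T$ is polynomial in $n$.*

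*Consequently, given a symmetric bimatrix game, a pure initial profile, two strict equilibria, and $T$ in unary, it is PSPACE-complete to decide which of the two is reached, under the promise that one of them is reached and that its actions have probability at least $0.9$ from time $T$ on.*

*Proof.* Here $c=1$. Suppose that $\Phi$ is true. We use only the following properties of the network signal $Z(t)=z(t)-\frac12$:
$$|Z|\le\tfrac32,\qquad Z\ge-\tfrac12\ \text{ on }[0,1],\qquad Z\ge\tfrac12\ \text{ on }[1,\infty).$$
If $\Phi$ is false, then $-Z\equiv\frac12$ has these properties, and the same proof applies with $A$ and $B$ exchanged. Note that $T<2^n$ for large $n$.

Put $D=x_A-x_B$ and $m=\sum_{k=1}^Kx_k$. At every state, the payoffs $u_0,\dots,u_K$ and the last term of (4) are bounded in absolute value by $U=O^*(\kappa)(\varepsilon+m)$.

*Phase 1: $x_A,x_B\le\varepsilon$.* We have $[u_A]_+-[u_B]_+=u_A$ and $\varepsilon^2/s\le\kappa^2$. So Lemma 6 gives
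$$N\dot D=\tfrac12D+s\big(Z+O^*(\kappa^2)\big).$$
On $[0,1]$, this equation and (5) show that $x_A,x_B=O(s)$. On that interval $N\dot D\ge D/2-3s/4$, so $D(1)\ge-s/4$. Afterwards $N\dot D\ge D/2+s/4$, whence
$$D+\frac s2\ge\frac s4\,e^{(t-1)/(2N)}.$$
In particular $u_B<0$ after time 1, so $\dot x_B=O(\varepsilon^2)$ and $x_B$ remains $O(s)$. The phase therefore ends by time $1+2N\ln(8\varepsilon/s)$, with $x_A=\varepsilon$, $x_B=O(s)$, and $m=O^*(\kappa\varepsilon)$.

*Phase 2: $\varepsilon\le x_A\le0.9$, $x_B\le\varepsilon/4$, and $m\le\varepsilon$.* In this region $U\le\varepsilon/16$. Thus $A$ beats every other action by at least $x_A/4$, and $B$ is the worst action. In both dynamics $x_B$ is then nonincreasing. In both dynamics, for $0\le k\le K$,
$$a(u_k)\le\sum_lx_l[u_k-u_l]_+\le2U+2x_B=O^*(\kappa\varepsilon).$$
Since $f\le0$, the mass $m$ stays $O^*(\kappa\varepsilon)$ up to time $2^n$. Under Smith, $N\dot x_A\ge(1-x_A)x_A/4$. Under BNN,
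$$N\dot x_A=(1-x_A)(u_A-\bar u)-x_A\sum_{l\ne A}a(u_l)\ \ge\ \tfrac14(1-x_A)^2x_A-O^*(\kappa\varepsilon)\,x_A.$$
Either way $\dot x_A\ge x_A/(500N)$. The trajectory leaves the region through $x_A=0.9$ within a further $500N\ln(1/\varepsilon)$ time units, hence before $T$.

*Phase 3: $x_A\ge0.9$.* Now $u_A\ge0.39$ and all other payoffs lie in $[-0.51,0.01]$, so $\bar u\ge0.3$. Only $A$ has positive excess payoff, and it beats every other action by more than $\frac14$. Both dynamics satisfy $N\dot x_A\ge(1-x_A)^2/4$, so $x_A$ increases to $1$.

Membership in PSPACE follows from Theorem 7 at time $T$. □

**Remark 9.** In these games the vector field is easy to evaluate. On the normal form of a tree even that fails, for a simpler reason. Give a player a safe action with payoff $0$, and another action after which chance selects one of $n$ binary decisions. Let the plan $\xi\in\{0,1\}^n$ earn a small multiple of $\sum_iw_i\xi_i-\theta$, with integer $w_i$ and $\theta$. At the safe pure state, under Smith or BNN, the second action gains probability at a rate proportional to $\sum_\xi[\sum_iw_i\xi_i-\theta]_+$. The second difference of this sum in $\theta$ counts subset-sum solutions. So any equivalent sequence-form equation is #P-hard to evaluate exactly, in agreement with the conjecture of Gatti and Restelli.

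## Analytic dynamics

### Holomorphic trajectories

It is convenient to allow an arbitrary probability distribution $\omega$ on the plans in place of the uniform one, both in $\nu$ and in the first term of (1). Let $\Delta$ be the set of mixed profiles, and let $\Delta_r$ be the set of complex vectors at $\ell^1$ distance less than $r$ from $\Delta$. Write the equations of both players as
$$\dot\pi=\alpha(\pi)+\lambda(\pi)\,\pi,$$
where the product is coordinatewise. We measure $\alpha$ in $\ell^1$ and $\lambda$ in $\ell^\infty$.

**Lemma 10.** *For every analytic dynamic there are constants $r,h,L>0$ and filled ellipses $\Omega\subsetneq\Omega'$ with foci $\pm1$, independent of the game and of $\omega$, such that $\Omega$ contains the $2r$-neighborhood of $[-1,1]$ and the following hold.*

*(i) Every subexpression of $a$ and $f$ is holomorphic, bounded by $L$, and $L$-Lipschitz in $\pi\in\Delta_r$ and in its free variables in $\Omega'$. For variables in $\Omega'$, it is also $L$-Lipschitz in the probability measures $\mu,\nu$.*

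*(ii) Let $\pi^0\in\Delta_{r/4}$, and let $\pi(t)$ be holomorphic and within $r/2$ of $\pi^0$ on a disc $|t|\le R\le2h$. Let $\Psi\pi$ solve*
$$\dot y=\alpha(\pi(t))+\lambda(\pi(t))\,y,\qquad y(0)=\pi^0.$$
*Then $\Psi\pi$ stays within $r/4$ of $\pi^0$, and $\Psi$ contracts the supremum distance by a factor $\frac12$. Perturbing the two coefficients by at most $\epsilon\le1$ changes $\Psi\pi$ by at most $\epsilon$.*

*(iii) For $|t|\le2h$, the trajectory is holomorphic in $t$ and in $\pi^0\in\Delta_{r/4}$, and is $2$-Lipschitz in $\pi^0$.*

*Proof.* For $\pi\in\Delta_r$, the payoffs are within $r$ of $[-1,1]$, and $\mu$ has total variation at most $1+r$. Induct on the expression. At a complex point close to a real one, each subexpression differs from its real value by at most a constant times the distance. If $\Omega'$ is thin and $r$ is small, it therefore stays inside the domain of the next elementary function. Composition and integration preserve holomorphy, and they multiply bounds and Lipschitz constants by constants. This proves (i).

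Apply Grönwall's inequality along rays from $0$. It shows that $y$ is bounded by a constant, that $y-\pi^0=O(h)$, and that a change in the coefficients changes $y$ by $O(h)$ times as much. Taking $h$ small gives (ii). The trajectory is the fixed point of $\Psi$, hence a uniform limit of holomorphic iterates. Its Lipschitz constant in $\pi^0$ is $e^{O(h)}\le2$. □

### Algorithms

We store a mixed profile through an approximate history of its rates. A *piece* consists, for each player, of polynomials $\hat g(q,t)$, $\hat a(v,t)$, and $\hat f(v,t)$ with complex rational coefficients. With $\hat u(p,t)=\sum_{q\in p}\hat g(q,t)$, it defines the uncoupled equations
$$\dot y(p)=\frac1N\,\hat a(\hat u(p,t),t)+\hat f(\hat u(p,t),t)\,y(p).\tag{6}$$
A *stored state* is the exact result of running a list of pieces, for given durations, from the initial profile. The last duration may be complex. In all pieces that we construct, $\hat a$ and $\hat f$ are bounded by a constant on $\Omega$, the values $\hat u$ lie in $\Omega$, and $\hat g$ is polynomially bounded, throughout the time for which the piece is run.

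**Lemma 11.** *Given a stored state $y$ and a vector $g$, with $u(p)=\sum_{q\in p}g(q)$, the moments*
$$\sum_{p\ni q}y(p)\,u(p)^l\qquad\text{and}\qquad\sum_pu(p)^l$$
*can be computed to $b$ bits with a #P oracle, in time polynomial in $b$, $l$, the total duration, and the length of the description. No oracle is needed if every $\hat f$ is affine in $v$.*

*Proof.* Let $F_p(\tau)$ be the integral of $\hat f(\hat u(p,\cdot),\cdot)$ from $\tau$ to the end of the history. Variation of constants gives
$$y(p)=\pi(p,0)\,e^{F_p(0)}+\frac1N\int\hat a(\hat u(p,\tau),\tau)\,e^{F_p(\tau)}\,d\tau.\tag{7}$$
On each piece, $F_p$ is a polynomial whose values are polynomially bounded. Truncating the exponential series at polynomial degree leaves a polynomial integrand. So $y(p)$ is computable in polynomial time, and a #P oracle can sum the rounded terms over all plans.

If $\hat f$ is affine, then $F_p=\sum_{q\in p}F_q$ for polynomially bounded piecewise polynomials $F_q$, with the constant term of $\hat f$ assigned to the empty sequence. Also, $\pi(p,0)$ is a product over $q\in p$. Expand $\hat a$ in powers of $v$. By (7), it remains to compute, as approximate polynomials in $\tau$, sums of the form
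$$\sum_{p\ni q}\hat u(p,\tau)^j\,u(p)^l\prod_{q'\in p}w(q',\tau).$$
Such a sum is $j!\,l!$ times the coefficient of $X^jY^l$ in
$$\sum_{p\ni q}\ \prod_{q'\in p}w(q',\tau)\,e^{X\hat g(q',\tau)+Yg(q')}.$$

Algorithm 1 of Gatti and Restelli (2016) evaluates sums of this kind. It adds over the actions of an information set, multiplies over the information sets that follow a sequence, and discards actions incompatible with $q$. This recursion is valid in any commutative ring. Run it on polynomials in $\tau,X,Y$, truncated beyond $X^j$ and $Y^l$, with each $e^{F_{q'}}$ replaced by a Taylor polynomial. Each factor enters the recursion once, so degrees and bit lengths remain polynomial. Errors are amplified by at most $2^{\mathrm{poly}}$, which polynomially many additional Taylor terms offset. The integrals over $\tau$ are then computed exactly. □

**Theorem 12.** *For every analytic dynamic,* PREDICTION *can be solved in polynomial time with a #P oracle. For every analytic affine dynamic, it can be solved in polynomial time.*

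*Proof.* In the affine case, first replace $f(v)$ by $\frac{1+v}2f(1)+\frac{1-v}2f(-1)$. This leaves real trajectories unchanged and makes $f$ affine at complex states too.

*Evaluation.* Let $y\in\Delta_r$ be a stored state. The moments with $l=0$ give its realization probabilities, and hence $g$. To integrate a subexpression against $\mu$ or $\nu$, interpolate it at Chebyshev points in the integration variable, and integrate the interpolant using the moments. For a function bounded and holomorphic on $\Omega'$, these interpolants converge geometrically on $\Omega$ (see Trefethen 2013). Passing to monomial coefficients costs polynomially many additional bits. The nesting depth of the expressions is constant. So $g$, $a(v)$, and $f(v)$ can be evaluated at $y$ with polynomially many uses of Lemma 11.

*One step.* Let $\pi^0\in\Delta_{r/4}$ be a stored state, let $J$ be a precision parameter, and put $R_k=(2-k/J)h$. Start from the constant path $\pi^{(0)}\equiv\pi^0$.

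Suppose that $\pi^{(k)}$ is within $r/2$ of $\pi^0$ on $|t|\le R_k$. Along this path $g$, $a$, and $f$ are holomorphic and polynomially bounded. Interpolate $a$ and $f$ in $v$ as above, using degree one for an affine $f$. Then interpolate their coefficients, and $g$, at equally spaced points of the circle $|t|=R_{k+1}$. For a function bounded by $C$, Cauchy's estimate bounds the error of interpolation at $d$ such points by
$$\frac{2C\,(R_{k+1}/R_k)^d}{1-R_{k+1}/R_k}\le4CJ\,e^{-d/(2J)}.$$
Polynomial degrees therefore give a piece for which the coefficients of (6) are within $2^{-J}$ of $\alpha(\pi^{(k)})$ and $\lambda(\pi^{(k)})$ on $|t|\le R_{k+1}$. After rounding, its length is bounded by a polynomial in $J$ and the size of the game, independently of earlier pieces.

Let $\pi^{(k+1)}$ solve (6) from $\pi^0$. By Lemma 10 it is within $2^{-J}$ of $\Psi\pi^{(k)}$, hence within $r/2$ of $\pi^0$. The distance $e_k$ between $\pi^{(k)}$ and the true trajectory from $\pi^0$, on $|t|\le R_k$, satisfies $e_{k+1}\le e_k/2+2^{-J}$. Thus $e_J=O(2^{-J})$. Append only the last piece to the history, with a real duration of at most $h$.

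*All steps.* By Lemma 10(iii), the error after $\lceil t/h\rceil$ steps is $O(2^{\lceil t/h\rceil-J})$. Taking $J=b+O(t+1)$ gives the required accuracy and keeps the state at the end of every step in $\Delta_{r/4}$. □

**Corollary 13.** *On the agent form,* PREDICTION *can be solved in polynomial time for every analytic dynamic, and it is PSPACE-complete for every rectified dynamic.*

*Proof.* Hardness is inherited from matrix games. For the upper bounds, use the sum of the agents' $\ell^1$ norms. Payoffs are multilinear, lie in $[-1,1]$ at pure profiles, and can be computed by traversing the tree. They are therefore $O(1)$-Lipschitz near $\Delta$. The bound and the Lipschitz constant of the vector field grow by at most a factor proportional to the number of agents. So the proofs of Theorems 7 and 12 apply with polynomial $L$, $1/h$, and $J$. The moments are now sums of polynomially many terms and need no oracle. □

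### Non-affine growth rates

The oracle in Theorem 12 is needed as soon as the growth rate has any curvature. Curvature couples decisions whose payoffs vary at the same time, and we arrange these couplings along the edges of a graph.

**Theorem 14.** *For every analytic dynamic that is not affine,* PREDICTION *is #P-hard. Hardness holds for symmetric games in which each player moves at most twice, with $t\le1$.*

*Proof.* For some $\mu_0,\nu_0$, the analytic function $f(\cdot\,;\mu_0,\nu_0)$ is not affine. Hence its first two derivatives $c_1,c_2$ are both nonzero at some rational $v_0\in(-1,1)$. By Lemma 10(i) and Cauchy's estimate, these derivatives are Lipschitz in the measures. We may thus assume that $\nu_0$ is uniform on a finite list of rationals $w_1,\dots,w_R$, possibly with repetitions, and that $\mu_0$ has rational weights on the same list.

We reduce from counting perfect matchings (Valiant 1979). Take a simple graph on $\{1,\dots,n\}$, with $n$ even and large. Put
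$$T=2^{-n^2},\qquad D=n^{10},\qquad m=\frac T{2D+2},\qquad \kappa=1-|v_0|.$$

*The game.* The players simultaneously choose a first action of one of three kinds. Below, $y_k$ is the probability with which the opponent chooses timer $k$.

- *Residents* $1,\dots,R$ earn $w_1,\dots,w_R$. Each carries $J$ payoff-irrelevant binary decisions.
- *Timers* are indexed by $*,0,1,\dots,2D$. Timers $*$ and $0$ earn $v_0$. Timer $k\ge1$ earns $v_0+\kappa(y_{k-1}-y_*)$.
- The *probe* carries $n$ binary decisions $\xi_i$. Its plan $\xi$ earns
$$v_0+\sum_i\xi_ig_i,\qquad g_i=\kappa'\sum_{k=0}^{2D}\gamma_{ik}(y_k-y_*).$$

If a player's action carries decisions, chance selects one of them uniformly, and she makes it knowing only her own action and the selected index. For the probe, the leaf payoff is $v_0+n\xi_ig_i$, with $g_i$ evaluated at the opponent's first action. The rationals $\gamma_{ik}$ are chosen below. Then $\kappa'>0$ is chosen, of polynomial bit length, so that leaf payoffs lie in $[-1,1]$.

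The $2^J$ plans of a resident have equal payoffs and can be merged. This gives (1) with a reference distribution within $2^{\mathrm{poly}(n)-J}$ of the uniform distribution $\omega$ on the residents. The vector field is Lipschitz in the reference distribution. By taking $J$ polynomially large, an algorithm for PREDICTION therefore computes any polynomial number of bits of the dynamic with reference $\omega$. We work with this dynamic from now on. In it $\nu\equiv\nu_0$, and every nonresident plan satisfies
$$\pi(p,t)=\pi(p,0)\exp\int_0^tf(u(p,\tau);\mu_\tau,\nu_0)\,d\tau.\tag{8}$$

*The queries.* Both players start as follows. Timer $0$ has probability $m(1+\epsilon)$, and every other timer has probability $m$. The probe has probability $\delta$, and its decisions are independently equal to $1$ with probability $j/n$. The residents share the rest in the proportions $\mu_0$. Let $F_j(\epsilon,\delta)$ be the probability of the probe at time $T$.

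By Lemma 10(iii), $F_j$ is holomorphic and bounded on a polydisc of constant radius. Forward differences with step $\chi>0$ approximate its Taylor coefficient $[\epsilon^n\delta]F_j$ within $\chi\,2^{\mathrm{poly}(n)}$, provided that the values are known within $\chi^{n+2}$. These values are instances of PREDICTION. We can thus compute polynomially many bits of
$$\Theta=\frac{n^n}{n!}\sum_{j=0}^n(-1)^{n-j}\binom nj\,[\epsilon^n\delta]F_j.$$

The initial conditional probability of $\xi$ is a polynomial of degree $n$ in $j$, with leading coefficient $(-1)^{n-|\xi|}n^{-n}$. So (8) gives
$$\Theta=[\epsilon^n]\sum_{\xi\in\{0,1\}^n}(-1)^{n-|\xi|}G(\xi),\qquad G(\xi)=\exp\int_0^Tf\Big(v_0+\sum_i\xi_ig_i(t);\mu_t,\nu_0\Big)dt,\tag{9}$$
where $g_i$ and $\mu_t$ are taken along the trajectory with $\delta=0$.

*The timers.* When $\epsilon=\delta=0$, all timers have the same probability $y(t)$. Let $f_l(t)$ be the $l$-th derivative of $f(\cdot\,;\mu_t,\nu_0)$ at $v_0$ along this trajectory. On $[0,T]$, the measure $\mu_t$ is within $O(T)$ of $\mu_0$. Hence
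$$y=m(1+O(T)),\qquad f_1=c_1(1+O(T)),\qquad f_2=c_2(1+O(T)),$$
and Cauchy's estimate gives $|f_l|\le l!\,C^{l+1}$ for a constant $C$.

Let $\zeta_k=\partial_\epsilon\log(y_k/y_*)$ at $\epsilon=0$. By (8), $\zeta_0\equiv1$, while for $k\ge1$
$$\dot\zeta_k=\kappa\,y\,f_1\,\zeta_{k-1},\qquad\zeta_k(0)=0.$$
Compute a rational $c_*=\kappa mTc_1(1+O(T))$, and put $\theta(t)=c_*^{-1}\int_0^t\kappa yf_1$. Then
$$\zeta_k=\frac{(c_*\theta)^k}{k!},\qquad\dot\theta=\frac{1+O(T)}T.$$

Assign to the edges rational points $\theta_e\in[\frac14,\frac34]$ at mutual distance at least $n^{-2}$. Define
$$\psi_e(\theta)=\big(1-(\theta-\theta_e)^2\big)^D,\qquad H_i=\sum_{e\ni i}\psi_e.$$
Choose $\gamma_{ik}$ so that $\sum_k\gamma_{ik}(c_*\theta)^k/k!=H_i(\theta)$ identically. These numbers have polynomial bit length. Since $\partial_\epsilon(y_k-y_*)=y\zeta_k$,
$$g_i(t)=\epsilon\,\kappa'y(t)\,H_i(\theta(t))+O(\epsilon^2).$$

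*The count.* The alternating sum in (9) equals $\int_{[0,1]^n}\partial_1\cdots\partial_nG$. Differentiating the exponential and taking the coefficient of $\epsilon^n$ gives the exact identity
$$\Theta=(\kappa'm)^n\,e^{\int_0^Tf_0}\sum_{\mathcal S}\prod_{S\in\mathcal S}w(S),\qquad w(S)=\int_0^Tf_{|S|}\Big(\frac ym\Big)^{|S|}\prod_{i\in S}H_i(\theta)\,dt,$$
where $\mathcal S$ ranges over the partitions of the vertex set.

At any time, at most one $\psi_e$ exceeds $e^{-n^6/4}$. Put $I=\int_{-1}^1(1-\theta^2)^{2D}d\theta$, so that $I\ge1/(D+1)$. There are three cases.

- If $S$ is a singleton, then $w(S)=O(T)$, because $H_i\le2$.
- If $S$ is an edge $e$, the product of the $H_i$ is $\psi_e^2+O(n^2e^{-n^6/4})$. Hence $w(S)=TIc_2(1+O(T))$.
- For any other $S$, at every time some $i\in S$ has $H_i\le ne^{-n^6/4}$. Hence $|w(S)|\le2^{-n^5}$.

Divide the sum over partitions by $(TIc_2)^{n/2}$, whose absolute value is at least $2^{-O(n^3)}$. A perfect matching contributes $1+O(nT)$. A partition into edges and $2j\ge2$ singletons contributes $O(T/I)^j=O(DT)$. Every other partition contributes at most $T$ in absolute value. There are at most $n^n$ partitions, so
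$$\frac{\Theta}{(\kappa'm)^n(TIc_2)^{n/2}}=\#\{\text{perfect matchings}\}+O(n^nDT).$$
The error tends to zero. The constants $c_1$ and $c_2$ can be computed to polynomially many bits by finite differences of $f$. Rounding the quotient gives the count. □

**Corollary 15.** *Unless #P functions are computable in polynomial time, an analytic dynamic can be predicted in polynomial time on the normal form of all two-player extensive-form games if and only if it is affine.*

**Example 16.** Fix a rational $\eta>0$ and replace $[z]_+$ by its smoothing $\eta\ln(1+e^{z/\eta})$. Smoothed BNN is affine, because its growth rate does not depend on $v$. It can therefore be predicted in polynomial time. Smoothed Smith is not affine, and its prediction problem is #P-equivalent. Both unsmoothed dynamics are PSPACE-complete. Every fixed rational convex combination of the normal-form replicator, logit, and smoothed BNN dynamics can be predicted in polynomial time.

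## Conclusions and future work

We have determined the cost of predicting analytic and rectified dynamics over polynomial horizons in two-player games. There are two separate sources of difficulty. Curvature of an analytic growth rate is harmless in explicit games, but it turns the sum over plans into a counting problem. A rectified inflow is PSPACE-hard even in explicit games, so no change of representation can make it tractable unless P = PSPACE. Analytic dynamics without curvature are all tractable.

The results concern deterministic continuous-time trajectories. The PSPACE constructions use exponentially small payoff differences and do not address finite populations of polynomial size. Theorem 14 needs polynomially many bits of output, and its constant-accuracy version is left open.

Dynamics that are neither analytic nor rectified also remain to be classified. A natural first case is the switching rate $\varphi(z)=[z]_+^2$. With this rate each layer of our network would square the scale, so only logarithmic depth would be affordable. A similar loss appears in the study of general smooth differential equations (Kawamura et al. 2014).

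## References

Andrade, G. P.; Frongillo, R.; and Piliouras, G. 2023. No-regret learning in games is Turing complete. In *EC*.

Arora, S.; Rabani, Y.; and Vazirani, U. 1994. Simulating quadratic dynamical systems is PSPACE-complete. In *STOC*.

Bournez, O.; Graça, D. S.; and Pouly, A. 2017. Polynomial time corresponds to solutions of polynomial ordinary differential equations of polynomial length. *Journal of the ACM* 64(6).

Brown, G. W., and von Neumann, J. 1950. Solutions of games by differential equations. In *Contributions to the Theory of Games I*. Princeton University Press.

Cressman, R. 2003. *Evolutionary Dynamics and Extensive Form Games*. MIT Press.

Farina, G.; Lee, C.-W.; Luo, H.; and Kroer, C. 2022. Kernelized multiplicative weights for 0/1-polyhedral games: Bridging the gap between learning in extensive-form and normal-form games. In *ICML*.

Gatti, N.; Panozzo, F.; and Restelli, M. 2013. Efficient evolutionary dynamics with extensive-form games. In *AAAI*.

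Gatti, N., and Restelli, M. 2016. Sequence-form and evolutionary dynamics: Realization equivalence to agent form and logit dynamics. In *AAAI*.

Goldberg, P. W.; Papadimitriou, C. H.; and Savani, R. 2013. The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions. *ACM Transactions on Economics and Computation* 1(2).

Hirota, D. 2026. When basin probabilities become noncomputable in replicator dynamics. arXiv:2612.02944.

Kawamura, A. 2010. Lipschitz continuous ordinary differential equations are polynomial-space complete. *Computational Complexity* 19(2):305–332.

Kawamura, A.; Ota, H.; Rösnick, C.; and Ziegler, M. 2014. Computational complexity of smooth differential equations. *Logical Methods in Computer Science* 10(1).

Ko, K.-I. 1983. On the computational complexity of ordinary differential equations. *Information and Control* 58:157–194.

Lanctot, M. 2014. Further developments of extensive-form replicator dynamics using the sequence-form representation. In *AAMAS*, 1257–1264.

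Sandholm, W. H. 2010. *Population Games and Evolutionary Dynamics*. MIT Press.

Smith, M. J. 1984. The stability of a dynamic model of traffic assignment: An application of a method of Lyapunov. *Transportation Science* 18(3):245–252.

Stockmeyer, L. J., and Meyer, A. R. 1973. Word problems requiring exponential time. In *STOC*.

Telgarsky, M. 2016. Benefits of depth in neural networks. In *COLT*.

Trefethen, L. N. 2013. *Approximation Theory and Approximation Practice*. SIAM.

Valiant, L. G. 1979. The complexity of computing the permanent. *Theoretical Computer Science* 8(2):189–201.

von Stengel, B. 1996. Efficient computation of behavior strategies. *Games and Economic Behavior* 14(2):220–246.
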